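# The Recent History Functional Linear Model without an Observable Auto-Covariance: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression methods for sparse longitudinal data estimate the auto-covariance of the predictor from repeated measurements with uncorrelated errors. We show that the recent history functional linear model can do without this step. Suppose that the response is followed from the start of exposure, that the predictor and the two error processes are mutually uncorrelated, and that the regression surface is continuously differentiable and nonzero along the most recent edge of its window. For an arbitrary continuous predictor covariance, we characterize the models that share a given cross-covariance. They differ by a time-dependent rescaling of the innovations of the predictor. In particular, an analytic covariance is identified up to a constant, whatever the covariance of the measurement error.

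We then take the window, the means and the error variance as known, and use one predictor measurement and one response measurement per subject, made at independent uniform times. For predictors of Brownian type, with a surface of smoothness $r\ge2$ and a covariance of smoothness $q+2\ge r+2$ off the diagonal, the minimax uniform rate is $(\log n/n)^{r/(2r+6)}+(\log n/n)^{q/(2q+8)}$. When $q\ge 4r/3$, this is also the best rate with a known covariance and any fixed number of measurements. The same conclusion holds for a class of differentiable predictors.

## 1 Introduction

Longitudinal studies record a few noisy values from each subject at irregular times. Functional data analysis treats these values as samples from a latent trajectory and recovers its covariance by pooling subjects. For regression between two such trajectories, Kim (2010) and Kim, Şentürk and Li (2011) introduced the recent history functional linear model

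$$Y(t)=\alpha(t)+\int_{\Delta_t}\beta(s,t)X(s)\,ds+\varepsilon(t).\tag{1.1}$$

Here the predictor acts through a sliding window with lags $0\le\delta_2<\delta_1\le T$. We take $\Delta_t=[t-\delta_1,t-\delta_2]\cap[0,T]$ for $0\le t\le T$. Thus the window is cut at time zero, as in the historical model of Malfait and Ramsay (2003), which is the case $\delta_2=0$.

Let $G$ be the auto-covariance of $X$, and let $C(t,u)=\operatorname{cov}\{Y(t),X(u)\}$. Estimation rests on the equation

$$C(t,u)=\int_{\Delta_t}\beta(s,t)G(s,u)\,ds.\tag{1.2}$$

One smooths raw covariances to obtain $C$ and $G$, and then solves for $\beta$. Estimating $G$ in this way requires two measurements of $X$ on the same subject, with uncorrelated errors. A drifting instrument or a subject-specific reporting bias invalidates the estimate. The cross-covariance $C$ needs neither requirement.

We therefore treat (1.2) as an equation in two unknown surfaces, $\beta$ and $G$. It can be solved because $\beta$ is supported on the past while $G$ is symmetric. Earlier responses act as instruments for the earlier part of the predictor. The covariances between earlier responses and *later* predictor values then reveal how the predictor evolves. Theorem 1 makes this precise with no condition on $G$ beyond continuity. Theorems 2 and 3 show that, with known error variance and enough smoothness of $G$ off the diagonal, the missing auto-covariance costs nothing in rate.

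The paper is organized as follows. Section 2 reviews related work and Section 3 describes the data. Identification is studied in Section 4 and estimation in Section 5. Section 6 discusses the restrictions. Assumptions and proofs are collected in Appendices A and B.

## 2 Literature Review

### 2.1 Functional regression with sparse and noisy data

Yao, Müller and Wang (2005) developed covariance smoothing for functional linear models. Şentürk and Müller (2010) and Kim (2010) adapted it to sliding windows. Kim proved uniform consistency for a fixed number of basis functions, assuming independent errors and a positive probability of repeated measurements. Yan and Yao (2026) obtained minimax prediction rates for unrestricted functional linear models from sparse to dense designs. Their estimator also uses pairs of predictor measurements with independent errors. Kneip, Liebl and Otto (2026) studied a different identification question, the separation of concurrent and historical effects for an observed predictor.

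Correlated errors have been handled by restricting the error process. Chakraborty and Panaretos (2017) assumed an analytic predictor of finite rank and errors whose covariance vanishes outside a band. Chen, Guo and Qiao (2022) used dependence between successive curves of a functional time series, with errors uncorrelated across curves. Our subjects are independent, and the correlation of the errors within a subject is unrestricted.

### 2.2 Identification from time ordering

Anderson and Deistler (1984) and Anderson (1985) used causality to describe the stationary, time-invariant errors-in-variables systems compatible with given spectra. These are the closest precedents for Theorem 1, in which both the system and the predictor vary over time. Related ideas are the recovery of a finite filter from its phase (Hayes, Lim and Oppenheim, 1980) and the use of other occasions as instruments in panel data (Griliches and Hausman, 1986).

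For invertible matrices the mechanism is familiar. If $B$ is lower triangular and $G=VV^{\mathrm T}$ is a Cholesky decomposition, then $BG=(BV)V^{\mathrm T}$ is an LU decomposition, which is unique up to a diagonal matrix. Gohberg and Krein (1970) developed such factorizations for operators. Our proof needs no factorization or invertibility of $G$. It uses instead the argument of Lax (1954) for symmetrizable operators. Our estimator follows the multiscale minimum distance principle of Nemirovskii (1985).

## 3 Data and Model

The predictor is observed through $W(u)=X(u)+e(u)$. Any measurement error in the response is included in $\varepsilon$. The processes $X$, $e$ and $\varepsilon$ are mutually uncorrelated, so that $C(t,u)=\operatorname{cov}\{Y(t),W(u)\}$ is observable and satisfies (1.2). The auto-covariances of $e$ and $\varepsilon$ are arbitrary.

Only the predictor on $[0,\tau]$, where $\tau=T-\delta_2$, affects the response. Write $S=\{(s,t):s\in\Delta_t\}$ for the support of the surface. We call

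$$b(s)=\beta(s,s+\delta_2),\qquad 0\le s\le\tau,$$

the *onset coefficient*. It is the weight that $X(s)$ receives on entering the window, and we assume that it does not vanish.

Center $X$, and let $\mathcal H_v$ be the closed linear span of $\{X(s):s\le v\}$, with covariance as inner product. Let $P_v$ be the orthogonal projection of $\mathcal H_\tau$ onto $\mathcal H_v$. Thus $P_vX(s)$ is the best linear forecast of $X(s)$ at time $v$. For a continuous function $\rho$, define

$$A_\rho=\lim\Big\{\rho(0)P_0+\sum_j\rho(v_j)(P_{v_j}-P_{v_{j-1}})\Big\},\tag{3.1}$$

as the mesh of the partition $0=v_0<\dots<v_N=\tau$ tends to zero. The limit exists in operator norm, since the increments of $P_v$ are mutually orthogonal projections. The operator $A_\rho$ multiplies the innovation arriving at time $v$ by $\rho(v)$.

## 4 Identification

A tilde marks the quantities of a competing model, whose window may be different.

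**Theorem 1.** *Let $(\beta,G)$ and $(\tilde\beta,\tilde G)$ satisfy (A1) and (A2) of Appendix A and have the same cross-covariance $C\not\equiv0$ on $[0,T]^2$. Then $\tilde\delta_2=\delta_2$ and, with $\rho=b/\tilde b$,*

$$\tilde G(s,u)=\operatorname{cov}\{A_\rho X(s),X(u)\},\qquad s,u\in[0,\tau],\tag{4.1}$$

$$\int_{\tilde\Delta_t}\tilde\beta(s,t)A_\rho X(s)\,ds=\int_{\Delta_t}\beta(s,t)X(s)\,ds,\qquad t\in[0,T].\tag{4.2}$$

*Conversely, suppose that $\tilde\delta_2=\delta_2$, that $A_\rho$ is nonnegative and that (4.2) holds. Then (4.1) extends to a covariance on $[0,T]^2$ for which $(\tilde\beta,\tilde G)$ has cross-covariance $C$.*

The unknown surface $G$ is therefore determined up to a function of one variable. This function cannot always be removed. Take Brownian motion with $\beta\equiv1$ and $\Delta_t=[0,t]$. For every smooth positive $\rho$, the same $C$ arises from

$$\tilde G(s,u)=\int_0^{s\wedge u}\rho(v)\,dv,\qquad \tilde\beta(s,t)=-\frac{\partial}{\partial s}\frac{t-s}{\rho(s)}.\tag{4.3}$$

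The next two results give conditions that remove it. We say that two models *agree up to $c$ on $[0,v]$* if $\tilde G=cG$ on $[0,v]^2$ and

$$c\int_{\tilde\Delta_t}\tilde\beta(s,t)X(s)\,ds=\int_{\Delta_t}\beta(s,t)X(s)\,ds,\qquad t\le v+\delta_2.$$

If $G$ is injective on $L^2[0,v]$, this means that $\tilde\beta=\beta/c$ for these $t$, with both surfaces extended by zero. Injectivity is the usual condition for identifying $\beta$ when $G$ is known. The constant cannot be found from $C$ alone, because $(\beta/c,cG)$ also solves (1.2).

**Corollary 1.** *In the setting of Theorem 1, the two models agree up to a constant $c$ on $[0,\tau]$ in each of the following cases.*

*(a) $G$ is real analytic on $(0,T)^2$.*

*(b) $b$ and $\tilde b$ are constant, as they are for surfaces depending only on $t-s$.*

*They agree up to a constant on $[0,v]$ in the following case, where $\delta^*=\max(\delta_1,\tilde\delta_1)$ and $0<v\le T-\delta^*$.*

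*(c) The kernel $G$ on $[v,\tau]\times[0,v]$ and the kernel $C$ on $[v+\delta^*,T]\times[0,v]$ have the same finite rank. Moreover, whenever $u'<u\le v$, there is an $s\in[v,\tau]$ with $P_uX(s)\ne P_{u'}X(s)$.*

In (a), the competing covariance need not be analytic, and $G$ may have infinite rank. Case (c) uses the finite length of the window. For Brownian motion or an Ornstein–Uhlenbeck process it only requires that $C$ does not vanish identically on the stated rectangle.

Suppose that the error variance is an unknown constant and that the two models also give the same variance for $W$. Then $(c-1)G(s,s)$ is constant on the interval of agreement. Hence $c=1$ unless $X$ has constant variance there. If the error variance is known, no further condition on $G$ is needed.

**Corollary 2.** *In the setting of Theorem 1, suppose that $\tilde G(s,s)=G(s,s)$ on $[0,\tau]$. Suppose also that $[0,\tau]$ splits into finitely many intervals on each of which $b-\tilde b$ does not change sign, as it does when both are splines. Then the models agree on $[0,\tau]$ with $c=1$.*

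## 5 Estimation and Asymptotic Properties

### 5.1 Proposed estimator

We now take the lags and the error variance $\sigma_e^2$ as known, and the processes as centered. After shifting the response time and rescaling, $\delta_2=0$, $T=1$ and the window has length $w\in(0,1]$.

Subject $i$ has $m\ge1$ predictor measurements $W_{ij}$ at times $U_{ij}$, and $m$ responses $Y_{ij}$ at times $T_{ij}$. All times are independent and uniform. The estimator uses only $j=1$. Further measurements are allowed in order to strengthen the lower bounds.

For a rectangle $R\subset[0,1]^2$ with area $|R|$, let

$$\hat C(R)=\frac1n\sum_{i=1}^nY_{i1}W_{i1}1_R(T_{i1},U_{i1}),\qquad \hat V(R)=\frac1n\sum_{i=1}^n(W_{i1}^2-\sigma_e^2)1_R(T_{i1},U_{i1}).$$

Put $\eta_n=(\log n/n)^{1/2}$. With $C$ given by (1.2), define

$$d_n(\beta,G)=\max_R\frac{\big|\hat C(R)-\int_RC\big|+\big|\hat V(R)-\int_RG(u,u)\,dt\,du\big|}{|R|^{1/2}+\eta_n},$$

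where the corners of $R$ lie on the grid of mesh $1/n$. The estimator $(\hat\beta,\hat G)$ minimizes $d_n$ over the parameter class to within $\eta_n$. It is measurable if chosen from a countable dense subset.

### 5.2 Rates of convergence

The surface has Hölder smoothness $r\ge2$. Our first class of predictors, (C1), consists of processes with an unknown linear drift that may depend on the whole past, and an unknown innovation variance. The covariance has smoothness $q+2$ on each side of the diagonal. Suprema below are over all distributions satisfying the stated assumptions.

**Theorem 2.** *Under (B1), (B2) and (C1) of Appendix A, with $q\ge r\ge2$,*

$$\sup E\|\hat\beta-\beta\|_\infty\lesssim\Big(\frac{\log n}{n}\Big)^{r/(2r+6)}+\Big(\frac{\log n}{n}\Big)^{q/(2q+8)},\tag{5.1}$$

$$\sup E\|\hat G-G\|_\infty\lesssim\Big(\frac{\log n}{n}\Big)^{(q+2)/(2q+8)}.\tag{5.2}$$

*If $\sigma_e>0$ and the constant $L$ in the assumptions is large enough, both rates are minimax for every fixed $m\ge1$. The first term of (5.1) remains a lower bound when $X$ is known to be Brownian motion and its measurement errors are independent.*

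There is a transition at $q=4r/3$. At or above it, one measurement of each process gives the rate available with a known covariance. This includes Ornstein–Uhlenbeck processes with smooth time-varying coefficients. Below it, the missing auto-covariance has a polynomial cost.

The second class, (C2), consists of predictors that start at zero and have $p-1$ mean square derivatives. They are Volterra integrals with an unknown smooth kernel.

**Theorem 3.** *Under (B1), (B2) and (C2) of Appendix A, with an integer $p\ge1$ and $r\ge2$,*

$$\sup E\|\hat\beta-\beta\|_\infty\lesssim\Big(\frac{\log n}{n}\Big)^{r/(2r+4p+2)},$$

*and $\sup E\|\hat G-G\|_\infty\lesssim n^{-\theta}$ for every $\theta<1/2$. If $\sigma_e>0$ and $L$ is large enough, the rate for $\beta$ is minimax for every fixed $m\ge1$. It cannot be improved when $X$ is known to be $(p-1)$-fold integrated Brownian motion and its measurement errors are independent.*

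The upper bounds also apply when both processes are recorded at two common visits with independent uniform times. One takes the predictor from one visit and the response from the other.

## 6 Discussion

Restricting the regression surface to the past is usually justified by interpretation. The results above show that it also supplies information that would otherwise have to come from repeated measurements with independent errors.

Both the time ordering and the early responses are needed. Let

$$X(s)=\sqrt\lambda\,\zeta_0+\sqrt{1-\lambda}\,(\zeta_1\cos2\pi s+\zeta_2\sin2\pi s),\qquad\beta\equiv1/\lambda,$$

with independent standard normal $\zeta_j$. For every $\lambda\in(0,1)$, the predictor has unit variance, and any window of length one gives $C\equiv1$. Identification therefore fails for the unrestricted functional linear model on $[0,1]$. It also fails for (1.1) if responses are available only for $t\ge\delta_1$, which is the range used by Kim (2010).

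Our assumptions exclude feedback from the response error to later predictor values, and surfaces that vanish at onset. The rates are proved for known lags and do not cover analytic predictors. The minimization in Section 5.1 is not convex, and we have not studied its computation.

## Appendix A: Assumptions

Assumptions (A) are used for identification. Assumptions (B), together with one of (C1) and (C2), are used for estimation.

**(A1)** $X$ is mean square continuous on $[0,T]$. The processes $X$, $e$ and $\varepsilon$ have finite variances and are mutually uncorrelated.

**(A2)** $\beta$ is continuously differentiable on the closed set $S$, and $b(s)\ne0$ on $[0,\tau]$.

Write $\|\cdot\|_{\gamma,\Omega}$ for the Hölder norm of order $\gamma$ on $\Omega$. For integer $\gamma$, the derivatives of order $\gamma-1$ are required to be Lipschitz. Let $D=\{(s,u):0\le s\le u\le1\}$.

**(B1)** The subjects are i.i.d. The $2m$ times of a subject are independent, uniform on $[0,1]$ and independent of $X_i$. The observations are

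$$W_{ij}=X_i(U_{ij})+e_{ij},\qquad Y_{ij}=\int_{\Delta_{T_{ij}}}\beta(s,T_{ij})X_i(s)\,ds+\varepsilon_{ij}.$$

Given the times, $X_i$, $(e_{ij})_j$ and $(\varepsilon_{ij})_j$ are centered and mutually uncorrelated, $\operatorname{var}(e_{ij})=\sigma_e^2$, and each observation $Z$ satisfies $E\exp(Z^2/L^2)\le2$. Dependence within each error vector is arbitrary.

**(B2)** $\|\beta\|_{r,S}\le L$ and $|\beta(t,t)|\ge1/L$.

**(C1)** $\|G\|_{q+2,D}\le L$, and

$$X(u)=X(0)+\int_0^u(\Lambda X)(v)\,dv+M(u),\qquad(\Lambda x)(u)=a(u)x(u)+\int_0^uk(u,v)x(v)\,dv.$$

Here $M(u)-M(t)\perp\mathcal H_t$ for $t<u$, and $EM(u)^2=\int_0^u\sigma^2(v)\,dv$. The unknown functions $a$, $k$ and $\sigma^2$ have Lipschitz norms at most $L$, and $\sigma^2\ge1/L$.

**(C2)** $G=VV^*$ as an operator, where

$$(Vx)(t)=\int_0^t(t-v)^{p-1}\ell(v,t)x(v)\,dv.$$

The unknown function $\ell$ satisfies $\ell(t,t)\ge1/L$ and $\|\ell\|_{j,D}\le L_j$ for all $j\ge1$, for a fixed sequence $L_j\ge1$.

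## Appendix B: Proofs

### B.1 Identification

We use the following fact, which underlies the theorem of Lax (1954). If $F$ is a symmetric linear map of an inner product space into itself, then

$$\|F^jx\|\le c\lambda^j\ \text{ for all }j\quad\Longrightarrow\quad\|Fx\|\le\lambda\|x\|.\tag{B.1}$$

Indeed, $\|F^jx\|^2\le\|F^{j-1}x\|\,\|F^{j+1}x\|$, so the ratios of successive norms are nondecreasing.

**Proof of Theorem 1.** To prove that the lags are equal we may assume $\tilde\delta_2\le\delta_2$. Once they are equal, the argument applies to the two models in either order. Put $\tau=T-\tilde\delta_2$.

*Step 1: a causal operator.* Call an operator $K$ on the bounded Borel functions on $[0,\tau)$ *causal* if $(Kx)(v)=\int x\,d\nu_v$, where the $\nu_v$ are signed measures on $[0,v]$ of uniformly bounded variation. Call it *strictly causal* if in addition

$$\omega_K(h)=\sup_v|\nu_v|([v-h,v])\to0\qquad\text{as }h\to0.$$

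We have $\omega_{KK'}\le\omega_K\omega_{K'}$ and $\omega_K\le\|K\|$. Hence the strictly causal operators form a closed ideal in the Banach algebra of causal operators.

In the equivalent norm $\sup_ve^{-\lambda v}|x(v)|$, the norm of $K$ is at most $\omega_K(h)+e^{-\lambda h}\|K\|$. For strictly causal $K$ this can be made arbitrarily small. The Neumann series then shows that $\tilde b+K$ is invertible, and that its inverse is $1/\tilde b$ plus a strictly causal operator.

For continuous $x$, the right derivative of $t\mapsto\int_{\Delta_t}\beta(s,t)x(s)\,ds$ is

$$\beta(t-\delta_2,t)x(t-\delta_2)1_{\{t\ge\delta_2\}}-\beta(t-\delta_1,t)x(t-\delta_1)1_{\{t\ge\delta_1\}}+\int_{\Delta_t}\partial_t\beta(s,t)x(s)\,ds.$$

Its value at $t=v+\tilde\delta_2$ defines a causal operator $(Ux)(v)$. Define $\tilde U$ in the same way from $\tilde\beta$. Then $\tilde U$ is $\tilde b$ plus a strictly causal operator. Consequently

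$$\tilde U^{-1}U=\rho+K,$$

where $K$ is strictly causal, $\rho=b/\tilde b$ if $\tilde\delta_2=\delta_2$, and $\rho=0$ otherwise. Differentiating (1.2) for both models gives

$$\tilde G(\cdot,u)=(\rho+K)G(\cdot,u)\qquad\text{on }[0,\tau).\tag{B.2}$$

*Step 2: a symmetric operator.* For a finite signed measure $\mu$ on $[0,\tau)$, put $X(\mu)=\int X\,d\mu$. Let $\mathcal R\mu=\rho\mu+\int\nu_v\,\mu(dv)$, where $\nu$ is the kernel of $K$. By (B.2),

$$\operatorname{cov}\{X(\mathcal R\mu),X(\mu')\}=\iint\tilde G\,d\mu\,d\mu'=\operatorname{cov}\{X(\mu),X(\mathcal R\mu')\}.$$

The variables $X(\mu')$ are dense in $\mathcal H_\tau$, so $X(\mu)=0$ implies $X(\mathcal R\mu)=0$. Thus $AX(\mu)=X(\mathcal R\mu)$ defines a symmetric map.

Since $\|A^jX(\mu)\|\le c_\mu\|\mathcal R\|^j$, (B.1) shows that $A$ extends to a bounded self-adjoint operator on $\mathcal H_\tau$. It satisfies $\tilde G(s,u)=\operatorname{cov}\{AX(s),X(u)\}$. By causality it leaves each $\mathcal H_v$ invariant, and hence commutes with each $P_v$.

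*Step 3: localization.* Fix $v'<v$, and put $\Pi=P_v-P_{v'}$ and

$$\lambda=\sup_{[v',v]}|\rho-\rho(v)|+\omega_K(v-v').$$

Let $\mu$ be carried by $[0,v]$. The map $\mathcal R-\rho(v)$ preserves this property. It multiplies the variation of $\mu$ on $(v',v]$ by at most $\lambda$, since mass in $[0,v']$ stays in $[0,v']$. Also $\Pi X(s)=0$ for $s\le v'$. Therefore

$$\|\{A-\rho(v)\}^j\Pi X(\mu)\|=\|\Pi X(\{\mathcal R-\rho(v)\}^j\mu)\|\le c_\mu\lambda^j.$$

By (B.1) and density, $\|\{A-\rho(v)\}\Pi\|\le\lambda$. Moreover $AX(0)=\rho(0)X(0)$, because $\nu_0=0$. The difference between $A$ and the sum in (3.1) is thus block diagonal, with blocks that tend uniformly to zero. Hence $A=A_\rho$.

If $\tilde\delta_2<\delta_2$, then $A=0$. Thus $\tilde G$ vanishes on $[0,\tau]^2$, which forces $C\equiv0$. So the lags are equal and (4.1) holds. Both sides of (4.2) belong to $\mathcal H_\tau$ and have covariance $C(t,u)$ with each $X(u)$, $u\le\tau$. They are therefore equal.

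For the converse, extend $A_\rho$ by the identity on the orthogonal complement of $\mathcal H_\tau$. Then (4.1) defines a covariance on $[0,T]^2$. Taking the covariance of (4.2) with $X(u)$ gives $\tilde C=C$. ∎

**Proof of Corollary 1.** It suffices to show that $A_\rho$ is a multiple of the identity on the relevant space. This is immediate in (b).

In (a), $X$ has mean square derivatives of all orders, and locally $\|X^{(j)}(s)\|^2=\partial_1^j\partial_2^jG(s,s)\le c^{2j+2}(j!)^2$. Hence $s\mapsto\operatorname{cov}\{Z,X(s)\}$ is analytic for every $Z\in\mathcal H_\tau$. If it vanishes on $[0,v]$ for some $v>0$, it vanishes identically. Thus $P_v$ is the identity for all $v>0$, and $A_\rho=\rho(0)I$.

In (c), let $\mathcal K$ be the span of $\{P_vX(s):v\le s\le\tau\}$. Its dimension is the stated rank of $G$. For $t\ge v+\delta^*$, both

$$Z_t=P_v\int_{\Delta_t}\beta(s,t)X(s)\,ds\qquad\text{and}\qquad\tilde Z_t=P_v\int_{\tilde\Delta_t}\tilde\beta(s,t)X(s)\,ds$$

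belong to $\mathcal K$. By the rank condition the $Z_t$ span $\mathcal K$, and by (4.2) we have $A_\rho\tilde Z_t=Z_t$. So $A_\rho\mathcal K\supset\mathcal K$, and equality follows by comparing dimensions.

Let $\pi$ be the characteristic polynomial of $A_\rho$ on $\mathcal K$. For $Z\in\mathcal K$,

$$\int_{(0,v]}\pi\{\rho(u)\}^2\,d\|P_uZ\|^2\le\|\pi(A_\rho)Z\|^2=0.$$

By the last condition in (c), $\pi\circ\rho$ has a zero in every subinterval of $[0,v]$. The continuous function $\rho$ therefore takes its values among the roots of $\pi$, and is constant on $[0,v]$. ∎

**Proof of Corollary 2.** Let $F=A_\rho-I$, so that $\operatorname{cov}\{FX(s),X(s)\}=0$ for all $s$. Let $0=v_0<v_1<\dots$ be the endpoints of the given intervals. The function $\rho-1$ does not change sign on any of them.

The operator $FP_{v_1}$ is semidefinite, and hence $FX(s)=0$ for $s\le v_1$. If $FP_{v_j}=0$, then $FP_{v_{j+1}}=F(P_{v_{j+1}}-P_{v_j})$ is semidefinite, and it vanishes for the same reason. By induction, $F=0$. ∎

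### B.2 A stability bound

Let $(\beta,G)$ and $(\tilde\beta,\tilde G)$ both satisfy (B2), and let both satisfy (C1) or both satisfy (C2). Under (C1) put $p=1$. Write $\Gamma=\tilde C-C$ and $H=\tilde G-G$. The operators $\Lambda$ and $V$ are those of $G$. Constants depend only on the class and on the exponents displayed.

**Proposition 1.** *Suppose that, for all rectangles $R\subset[0,1]^2$,*

$$\Big|\int_R\Gamma\Big|+\Big|\int_RH(u,u)\,dt\,du\Big|\le\eta(|R|^{1/2}+\eta).\tag{B.3}$$

*Under (C1),*

$$\|H\|_\infty\lesssim\eta^{(q+2)/(q+4)},\qquad\|\tilde\beta-\beta\|_\infty\lesssim\eta^{r/(r+3)}+\eta^{q/(q+4)}.$$

*Under (C2), $\|H\|_\infty\lesssim\eta^\theta$ for every $\theta\in(0,1)$, and $\|\tilde\beta-\beta\|_\infty\lesssim\eta^{r/(r+2p+1)}$.*

The classes are bounded, so we may assume that $\eta$ is small. Throughout, $h$ is small and $h\ge\eta$. Write

$$F[f,g]=\iint F(t,u)f(t)g(u)\,dt\,du,\qquad N(f)=\|f\|_{L^1}+h\|f'\|_{L^1}.$$

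Fix a smooth probability density $\Phi$ with compact support in $(0,1)$. A *bump* on $[x,x+h]$ is a function $h^{-1}z^l\Phi(z)$, where $z=(t-x)/h$. The integer $l$ runs from zero up to a fixed bound exceeding the smoothness in use. Bumps satisfy $N(\phi^{(j)})\lesssim h^{-j}$.

**Lemma 1.** *Let $\Omega$ be a fixed convex polygon and let $\|F\|_{\gamma,\Omega}\lesssim1$. Each $z\in\Omega$ lies within $O(h)$ of a square $I\times J\subset\Omega$ of side $h$. For derivatives of order $j<\gamma$,*

$$|\partial^jF(z)|\lesssim h^{\gamma-j}+h^{-j}\max|F[\phi,\kappa]|,$$

*where the maximum is over bumps $\phi$ on $I$ and $\kappa$ on $J$. In particular, $\|\partial^jF\|_\infty\lesssim h^{\gamma-j}+h^{-j}\|F\|_\infty$.*

*Proof.* The square is obtained by shrinking a fixed square in $\Omega$ towards $z$. Replacing $F$ by its Taylor polynomial at $z$ changes $F[\phi,\kappa]$ by $O(h^\gamma)$. After rescaling, the maximum is a norm on the polynomials of degree less than $\gamma$. All norms on this space are equivalent. ∎

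**Lemma 2.** *For absolutely continuous $f$ and $g$, $|\Gamma[f,g]|\lesssim\eta h^{-1}N(f)N(g)$. The same bound holds for the kernel $(t,u)\mapsto H(u,u)$.*

*Proof.* Divide $[0,1]$ into cells with lengths between $h/2$ and $h$. On a cell $[x,y]$,

$$f=f(x)1_{[x,y]}+\int_x^yf'(z)1_{[z,y]}\,dz,\qquad|f(x)|\le\frac2h\int_x^y|f|+\int_x^y|f'|.$$

Thus $f$ is a mixture of indicators of intervals of length at most $h$, with total absolute weight at most $2N(f)/h$. The same is true of $g$. By (B.3), each product of two such indicators contributes at most $2\eta h$. ∎

Together, Lemmas 1 and 2 give

$$\sup_u|H(u,u)|\lesssim h^\gamma+\eta/h,\tag{B.4}$$

with $\gamma=q+2$ under (C1) and with any $\gamma$ under (C2). The next lemma uses earlier responses as instruments to control $H$ off the diagonal.

**Lemma 3.** *Let $x<1$, and let $f$ be smooth and vanish on $[x,1]$. Let $g$ be absolutely continuous, with $\int G(s,u)g(u)\,du=0$ for $s\le x$. Then*

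$$|H[f,g]|\lesssim\eta h^{-1}N(f')N(g).$$

*Proof.* Consider the equation

$$\tilde b(s)\chi(s)=-f'(s)+\tilde\beta(s,s+w)\chi(s+w)+\int_s^{s+w}\partial_s\tilde\beta(s,t)\chi(t)\,dt$$

among absolutely continuous functions $\chi$ that vanish on $[x,\infty)$. Use the norm $\int_0^1e^{\lambda s}(|\chi|+h|\chi'|)\,ds$. Since $\partial_s\tilde\beta$ is Lipschitz, the last two terms, divided by $\tilde b$, define an operator of norm $O(e^{-\lambda w}+\lambda^{-1}+h)$. For a fixed large $\lambda$ and small $h$, this norm is at most $1/2$. Hence there is a solution with $N(\chi)\lesssim N(f')$.

The equation says that $\int_s^{s+w}\tilde\beta(s,t)\chi(t)\,dt$ has derivative $f'(s)$. Both this integral and $f$ vanish at $x$, so they are equal. It follows that $\tilde C[\chi,g]=\tilde G[f,g]$.

On the other hand, $C[\chi,g]=0=G[f,g]$, because both expressions involve $\int G(s,u)g(u)\,du$ only for $s\le x$. Thus $H[f,g]=\Gamma[\chi,g]$, and Lemma 2 applies. ∎

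**Proof of Proposition 1.**

*Step 1: the covariance under (C1).* Take $h=\eta^{1/(q+4)}$, so that $\eta h^{-2}=h^{q+2}$. Let $\bar H(x)$ be the supremum of $|H|$ over $[0,x\wedge1]^2$.

Consider $I=[t_0-h,t_0]$ and $J=[u_0,u_0+h]$ with $I\times J\subset D$, so that $t_0\le u_0$. Put $I'=[t_0,t_0+h]$ and

$$\mathcal E=h^{q+2}+\int_0^{u_0+h}\bar H(u)\,du.$$

Let $\kappa_0$ be the bump on $I'$ with $l=0$. For any bump $\kappa$ on $I'$ or $J$, define

$$\xi(u)=\int_0^u\Big\{\kappa-\Big(\int\kappa\Big)\kappa_0\Big\},\qquad g=\xi'+\Lambda^*\xi.$$

The function $\xi$ is bounded and vanishes outside $[t_0,u_0+h]$, and $N(g)\lesssim1$. By (C1), $\partial_uG(s,u)=\{\Lambda G(s,\cdot)\}(u)$ for $s<u$. Integration by parts therefore gives $\int G(s,u)g(u)\,du=0$ for $s\le t_0$.

Let $f$ be smooth and supported in $I$, with $\|f\|_{L^1}\lesssim1$ and $N(f')\lesssim1/h$. Lemma 3 gives $|H[f,g]|\lesssim h^{q+2}$. Also $|H[f,\Lambda^*\xi]|\lesssim\mathcal E$, since $|\{\Lambda H(t,\cdot)\}(u)|\lesssim\bar H(u)$ for $t\le u$. Hence

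$$H[f,\kappa]=\Big(\int\kappa\Big)H[f,\kappa_0]+O(\mathcal E).\tag{B.5}$$

We next connect $H[f,\kappa_0]$ to the diagonal. Let $\kappa_l$ be the bumps on $I'$. Inverting the moment matrix of $\Phi$ gives fixed polynomials $\pi_l$ in $(t-t_0)/h$ such that

$$\sum_l\pi_l(t)\int\kappa_l(y)P(y)\,dy=P(t)$$

for all polynomials $P$ of degree less than $q+2$. In particular, $\sum_l\pi_l\int\kappa_l=1$. For $t\in I$, Taylor's theorem and (B.4) give

$$\sum_l\pi_l(t)\int\kappa_l(y)H(t,y)\,dy=H(t,t)+O(h^{q+2})=O(h^{q+2}).$$

Let $\phi$ be a bump on $I$. Apply (B.5) to $(\phi\pi_l,\kappa_l)$ and sum over $l$. This yields $H[\phi,\kappa_0]=O(\mathcal E)$. A second use of (B.5) gives $H[\phi,\kappa]=O(\mathcal E)$ for every bump $\kappa$ on $J$. By Lemma 1 and the symmetry of $H$,

$$\bar H(x)\le ch^{q+2}+c\int_0^{x+ch}\bar H(u)\,du,\qquad x\ge0.$$

Thus $z=\sup_{x\ge0}e^{-\lambda x}\bar H(x)$ satisfies $z\le ch^{q+2}+c\lambda^{-1}e^{\lambda ch}z$. Taking $\lambda=4c$ and $h$ small proves that $\|H\|_\infty\lesssim h^{q+2}$. By Lemma 1, the derivatives of $H$ on $D$ up to order two are $O(h^q)$.

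*Step 2: the covariance under (C2).* Call an operator *regular* if it has the form $x\mapsto z(t)x(t)+\int_0^tK(t,v)x(v)\,dv$, where each derivative of $z$ and $K$ is bounded uniformly over the class. Regular operators and their adjoints are bounded on the Sobolev spaces $W^{j,1}$ and $W^{j,\infty}$. Their products are regular. So are their inverses when $z$ is bounded away from zero, as one sees from the Neumann series and by differentiating the resolvent equations.

Let $\mathcal I$ denote integration from zero. Differentiating $p$ times shows that $V=\mathcal I^pQ$, where $Q$ is regular and has multiplier $(p-1)!\,\ell(t,t)$. With $Z=Q^{-1}\tilde Q$,

$$H=V(ZZ^*-I)V^*=V(d+F)V^*.$$

Here $d$ is multiplication by a smooth function, and $F$ is a symmetric kernel that is smooth on $D$. All derivatives of both are bounded uniformly over the class.

For a bump $\phi$, put $\phi^\sharp=(-1)^p\{(Q^*)^{-1}\phi\}^{(p)}$. This function vanishes to the right of the support of $\phi$, and $V^*\phi^\sharp=\phi$.

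Let $\phi$ and $\kappa$ be bumps on the sides of a square $I\times J\subset D$. Then $G\kappa^\sharp=V\kappa$ vanishes to the left of $J$. Since $\phi\kappa=0$, Lemma 3 gives

$$|F[\phi,\kappa]|=|H[\phi^\sharp,\kappa^\sharp]|\lesssim\eta h^{-2p-2}.$$

Lemma 1 applies with arbitrarily large $\gamma$. Hence $\|F\|_\infty\lesssim\eta^\theta$ for every $\theta<1$. By (B.4), the same bound holds for $H(t,t)$. It therefore holds for

$$y(t)=\int_0^t(t-v)^{2p-2}\ell(v,t)^2d(v)\,dv=H(t,t)+O(\|F\|_\infty).$$

All derivatives of $y$ are bounded, so the last part of Lemma 1 gives $\|y^{(2p-1)}\|_\infty\lesssim\eta^\theta$ for every $\theta<1$. Now $y^{(2p-1)}$ is the image of $d$ under a regular operator with multiplier $(2p-2)!\,\ell(t,t)^2$. Thus $\|d\|_\infty\lesssim\eta^\theta$, and so $\|H\|_\infty\lesssim\eta^\theta$. As $H$ is smooth on $D$, its derivatives there up to order $2p$ are also $O(\eta^\theta)$ for every $\theta<1$.

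*Step 3: inversion of $G$.* We show that, for bounded $f$,

$$\|f\|_\infty\lesssim\|Gf\|_{W^{2p,\infty}}.\tag{B.6}$$

Under (C1), solve the backward Volterra equation $\xi'+\Lambda^*\xi=-f$ with $\xi(1)=0$. Integration by parts gives $\int fX=\xi(0)X(0)+\int\xi\,dM$. Take the covariance with $M(u)$ and differentiate in $u$. The result is $(Gf)'-\Lambda Gf=\sigma^2\xi$. Hence $\|\xi\|_{W^{1,\infty}}\lesssim\|Gf\|_{W^{2,\infty}}$, which proves (B.6).

Under (C2), the function $\xi=V^*f$ satisfies $Q\xi=(Gf)^{(p)}$. Hence $\|\xi\|_{W^{p,\infty}}\lesssim\|Gf\|_{W^{2p,\infty}}$. Moreover,

$$\xi^{(p)}(v)=(-1)^p(p-1)!\,\ell(v,v)f(v)+O\Big(\int_v^1|f|\Big).$$

Gronwall's inequality now gives (B.6).

*Step 4: the regression surface.* The derivatives $\partial_u^jG(s,u)$ are continuous across the diagonal for $j\le2p-2$. Under (C1) this is the continuity of $G$. Under (C2), extend $\ell$ smoothly; the expressions for $G$ on the two sides then differ by $O(|s-u|^{2p-1})$.

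Consequently $\int G(s,u)f(s)\,ds$ may be differentiated $2p-1$ times under the integral sign. The next derivative has one additional term, namely $f(u)$ times the jump of $\partial_u^{2p-1}G$. The same holds for $\tilde G$ and $H$.

The lines $u=t$, $u=t-w$ and $t=w$ cut the unit square into convex polygons. By the preceding rule, $\partial_u^j\Gamma$ has bounded Hölder norm of order $r$ on each of them, for $j\le2p$. Under (C1) this uses $q\ge r$. Lemma 1, integration by parts and Lemma 2 give

$$\|\partial_u^j\Gamma\|_\infty\lesssim h^r+\eta h^{-1-j},\qquad j\le2p.$$

With $h=\eta^{1/(r+2p+1)}$, the right side is $O(\eta^{r/(r+2p+1)})$.

Finally, fix $t$ and let $f=(\tilde\beta-\beta)(\cdot,t)1_{\Delta_t}$. Then

$$Gf=\Gamma(t,\cdot)-\int_{\Delta_t}\tilde\beta(s,t)H(s,\cdot)\,ds.$$

The $W^{2p,\infty}$ norm of the last integral is controlled by the derivatives of $H$ on $D$ up to order $2p$. These were bounded in Steps 1 and 2. An application of (B.6) completes the proof. ∎

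### B.3 Proofs of Theorems 2 and 3

**Upper bounds.** Let $Z$ be $Y_{11}W_{11}$ or $W_{11}^2-\sigma_e^2$. Given the times, its mean is $C(T_{11},U_{11})$ or $G(U_{11},U_{11})$, respectively. By (B1),

$$E\{|Z|^j1_R(T_{11},U_{11})\}\le j!\,c^j|R|.$$

Apply Bernstein's inequality and take a union bound over the $O(n^4)$ grid rectangles. With probability at least $1-1/n$, the true parameter satisfies $d_n(\beta,G)\lesssim\eta_n$. On this event $d_n(\hat\beta,\hat G)\lesssim\eta_n$ as well.

Shrinking an arbitrary rectangle to the grid changes the integrals in (B.3) by $O(1/n)=O(\eta_n^2)$. Hence (B.3) holds for $(\tilde\beta,\tilde G)=(\hat\beta,\hat G)$ with $\eta=c\eta_n$. Proposition 1 gives the stated rates on this event. Its complement contributes $O(1/n)$, since the losses are bounded.

**Lower bounds.** We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that parameters indexed by $j=0,\dots,\mathcal N$, with $\mathcal N\ge2$, are pairwise at distance at least $2d$. Suppose also that the divergences of the corresponding laws from the law with $j=0$ are at most $(\log\mathcal N)/16$. Then the minimax risk is at least a constant multiple of $d$.

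All models below are Gaussian given the times. The base model has $\beta_0\equiv1$, $G_0=\mathcal I^p\mathcal I^{*p}$, and independent errors with variances $\sigma_e^2$ and $1$. The alternatives converge uniformly to $(\beta_0,G_0)$ and satisfy $G_j(u,u)=G_0(u,u)$.

Under each alternative, choose the conditional covariance matrices of the two error vectors so that those of $(W_{i1},\dots,W_{im})$ and of $(Y_{i1},\dots,Y_{im})$ keep their base values. For large $n$, these error matrices have eigenvalues at least $\min(\sigma_e^2,1)/2$. The predictor errors still have variance $\sigma_e^2$, so (B1) holds when $L$ is large.

Only the cross-covariance blocks now differ. The Kullback–Leibler divergence between centered normal laws with eigenvalues bounded below is at most a constant times the squared Frobenius distance of their covariance matrices. Averaging over the times gives

$$\mathrm{KL}_j\lesssim nm^2\|C_j-C_0\|_{L^2}^2.\tag{B.7}$$

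We construct two families of size $\mathcal N\asymp1/h$, with $h$ a positive power of $\eta_n$ and $\|C_j-C_0\|_{L^2}\lesssim c_0\eta_n$. For a small constant $c_0$, (B.7) is then at most $(\log\mathcal N)/16$.

*First family.* Let $h=\eta_n^{1/(r+2p+1)}$, $G_j=G_0$ and

$$\beta_j(s,t)=1+c_0h^r\,\Phi^{(2p)}\Big(\frac{s-s_j}h\Big)\Phi\Big(\frac{t-t_0}h\Big).$$

Choose the points so that the perturbations have disjoint supports in the interior of $S$. These surfaces satisfy (B2) and are separated by a constant multiple of $h^r$. Moreover,

$$(C_j-C_0)(t,u)=(-1)^pc_0h^{r+2p}\,\Phi\Big(\frac{u-s_j}h\Big)\Phi\Big(\frac{t-t_0}h\Big),$$

whose $L^2$ norm is $O(c_0\eta_n)$. This proves the lower bound $\eta_n^{r/(r+2p+1)}$. In this family $G$ is fixed and the predictor errors remain independent. Theorem 3 follows, and the case $p=1$ gives the first term of (5.1).

*Second family.* Let $p=1$, $h=\eta_n^{1/(q+4)}$ and $\gamma=c_0h^{q+2}$. Choose disjoint intervals $[s_j,s_j+h]$ in $[1-w/2,1-w/4]$. For a given $j$, put

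$$\psi(s)=\Phi'\Big(\frac{s-s_j}h\Big),\qquad\Theta(s)=s-\gamma\psi(s)^2,\qquad\rho=\Theta'.$$

Then $\rho=1+O(h^{q+1})$ is positive. Define

$$G_j(s,u)=\Theta(s\wedge u)+\gamma\psi(s)\psi(u),\qquad\beta_j(s,t)=-\frac{\partial}{\partial s}\frac{t-s}{\rho(s)}.$$

This is the time change in (4.3), together with an independent rank-one term that restores the variance $G_j(u,u)=u$.

We first check the assumptions. By scaling, $\|G_j-G_0\|_{q+2,D}\lesssim c_0$ and $\|\beta_j-1\|_{r,S}\lesssim c_0h^{q-r}$. For the drift in (C1), put $g=\psi'/\rho$ and $z(u)=1+\gamma\int_0^ug\psi'$, and let

$$(\Lambda x)(u)=\frac{\gamma\psi'(u)}{z(u)}\Big\{g(u)x(u)-\int_0^ug'(v)x(v)\,dv\Big\}.$$

For $x=G_j(t,\cdot)$ we have $x'(v)=\rho(v)1_{\{v<t\}}+\gamma\psi(t)\psi'(v)$. When $u>t$, the expression in braces equals $\int_0^ugx'=\psi(t)z(u)$. Hence

$$(\Lambda x)(u)=\gamma\psi(t)\psi'(u)=\partial_uG_j(t,u),$$

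which is the orthogonality required in (C1). The process $M$ differs from the time-changed Brownian motion by a process with bounded mean square derivative. Its quadratic variation therefore gives $\sigma^2=\rho$. The coefficients $a$ and $k$ have Lipschitz norms $O(\gamma h^{-4})=O(c_0h^{q-2})$. Thus (B2) and (C1) hold.

Next we compute the cross-covariance. Put $v'=\max(v,t-w)$. Since $\rho=1$ on $[0,1-w]$, we have $\rho(v')=\rho(v)$. Therefore

$$\int_{\Delta_t}\beta_j(s,t)\Theta(s\wedge u)\,ds=\int_0^{t\wedge u}\rho(v)\frac{t-v'}{\rho(v')}\,dv=C_0(t,u).$$

It follows that

$$(C_j-C_0)(t,u)=\gamma\psi(u)\int_{\Delta_t}\beta_j(s,t)\psi(s)\,ds.$$

The integral is zero for $t<s_j$, and is $O(h)$ for $t\in[s_j,s_j+h]$. For larger $t$, the window contains the support of $\psi$. Since $\int\psi=0$ and $\beta_j-1=O(h^q)$, the integral is then $O(h^{q+1})$. Hence $\|C_j-C_0\|_{L^2}\lesssim\gamma h^2=c_0\eta_n$.

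Finally,

$$\beta_j(s,1)-1=\frac{(1-s)\rho'(s)}{\rho(s)^2}+O(h^{q+1}),\qquad(G_j-G_0)(s,1)=-\gamma\psi(s)^2.$$

Both functions vanish outside $[s_j,s_j+h]$, and their uniform norms are of exact order $h^q$ and $h^{q+2}$. This gives the lower bound $\eta_n^{q/(q+4)}$ for $\beta$ and the lower bound $\eta_n^{(q+2)/(q+4)}$ for $G$, and completes the proof of Theorem 2. ∎
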